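# Empirical Bayes on vector observations with unequal covariances: A savings bound for every design

Claude

*Autonomous unpublished manuscript*

## Summary

There are $k$ normal mean vectors of dimension $p<k-1$ to be estimated. For independent errors with a common covariance matrix, the Efron–Morris rule dominates maximum likelihood and loses the fraction $(p+1)/k$ of the Bayes savings. We allow any known nonsingular error covariance. Under every centred normal prior common to the vectors, one rule has savings loss, averaged over co-ordinates, at most $(p+1)/k$. If $p(k-p-1)>2$, a second has at most $(p+1)/k+2/(pk)$, and dominates maximum likelihood under any one prescribed positive definite quadratic loss. For fixed $p$ and large $k$ both constants are best possible, the second for the least favourable loss. Extensions cover nonnormal priors, compared with the best linear rule, convex families of priors, and independently estimated covariances.

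*Some key words*: Empirical Bayes; Linear mixed models; Minimax estimation; Relative savings loss; Unequal variances.

## 1. Introduction

Consider $k$ estimation problems, the $i$th having a parameter $\theta_i$ and an observation $x_i$ with $p$ co-ordinates each. Put $n=pk$ and $q=k-p-1$, and assume $q\geq1$. Stack the vectors into $n$-vectors $\theta$ and $x$, and suppose that
$$x\sim\mathcal N_n(\theta,D), \tag{1·1}$$
with $D$ known and positive definite. Independent regressions with different designs give $D=\operatorname{diag}(D_1,\ldots,D_k)$, but we also allow correlation between problems. We write $\|y\|_Q^2=y'Qy$, and $\tilde M=I_k\otimes M$ for a $p\times p$ matrix $M$. Inequalities between symmetric matrices refer to the nonnegative definite order. For $Q>0$ the risk of a rule $\delta$ is
$$R_Q(\theta,\delta)=n^{-1}E_\theta\|\delta-\theta\|_Q^2 .$$
The maximum likelihood estimator is $\delta^0=x$.

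If the $\theta_i$ are drawn independently from $\mathcal N_p(0,A)$, where $A\geq0$, then
$$\theta\sim\mathcal N_n(0,\tilde A), \tag{1·2}$$
and the Bayes rule is $\delta^*=x-D\Sigma^{-1}x$ with $\Sigma=\tilde A+D$. Let $E_A$ and $R_Q(A,\delta)$ denote expectation and risk averaged over the prior. The Bayes rule saves $n^{-1}\operatorname{tr}(QV)$ over $\delta^0$, where $V=D\Sigma^{-1}D$. The *relative savings loss* of $\delta$ is
$$RSL_Q(A,\delta)=\frac{R_Q(A,\delta)-R_Q(A,\delta^*)}{R_Q(A,\delta^0)-R_Q(A,\delta^*)}. \tag{1·3}$$

Efron & Morris (1972) treated the case $D=\tilde D_0$, $Q=D^{-1}$. They showed that
$$\delta_i^1=(I-qD_0S^{-1})x_i,\qquad S=\textstyle\sum_i x_ix_i',$$
dominates $\delta^0$ and has relative savings loss $(p+1)/k$ for every $A$. Their proof uses the Wishart distribution of $S$, which is lost once the $D_i$ differ.

With unequal $D_i$ the problems offer unequal savings, and it is natural to judge each against its own. Take any basis $c_1,\ldots,c_n$ with $c_j'Vc_l=0$ for $j\neq l$. Compute the relative savings loss for each parameter $c_j'\theta$ and average the $n$ values. The result is the *mean savings loss*
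$$MSL(A,\delta)=RSL_{V^{-1}}(A,\delta), \tag{1·4}$$
which does not depend on the basis. For $p=1$ and diagonal $D$ it is the average of the $k$ individual savings losses. When $D=\tilde D_0$, the calculation of Efron and Morris also gives $MSL(A,\delta^1)=(p+1)/k$.

We study two rules. Let $\phi_C$ be the $\mathcal N_n(0,C)$ density, let $\pi(\theta)=\det(\sum_i\theta_i\theta_i')^{-q/2}$, and for a chosen loss matrix $Q$ put $W=DQD$. Define
$$h_2=\pi*\phi_D,\qquad h_3=\int_0^\infty\pi*\phi_{D+tW}\,dt,\qquad \delta^j=x+D\nabla\log h_j(x). \tag{1·5}$$
Whenever $\delta^3$ appears we assume $pq>2$. For $k>2p$, $\pi$ is the mixture of the priors (1·2) over a uniformly distributed $A$ (Matsuda & Komaki, 2015). The rule $\delta^3$ adds one further variance component, $tW$, with $t$ uniform.

We will show that, for every $D$ and every $A$,
$$MSL(A,\delta^2)\leq\frac{p+1}{k},\qquad MSL(A,\delta^3)\leq\frac{p+1}{k}+\frac{2}{pk}, \tag{1·6}$$
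and that $R_Q(\theta,\delta^3)<R_Q(\theta,\delta^0)$ for every $\theta$. No rule can keep the mean savings loss below $(p+1)/(k+p-1)$ for all $A$. For example, with $p=4$ and $k=50$ the upper bounds are $0{\cdot}10$ and $0{\cdot}11$ and the lower bound is $0{\cdot}094$, however unbalanced the design may be.

For a common covariance matrix, Efron & Morris (1976) improved on $\delta^1$, and Matsuda (2022) proved an oracle inequality for it. In the same setting Matsuda & Komaki (2015) and Matsuda & Strawderman (2022) showed that $\delta^2$ is minimax.

For unequal covariances, minimaxity and empirical Bayes efficiency have mostly been pursued separately. Berger (1982) and Tan (2015) tailor a minimax rule to one given prior. Maruyama, Brown & George (2022) find rules for $p=1$ whose Bayes risk never exceeds that of $\delta^0$. Prasad & Rao (1990) and Xie, Kou & Brown (2012) compare estimated shrinkage with the best shrinkage as $k\to\infty$. The uniform prior on $A$ was advocated by Everson & Morris (2000) and Morris & Lysy (2012). Soloff, Guntuboyina & Sen (2025) compete with the stronger nonparametric Bayes rule, with logarithmic factors and constants depending on the covariances. We know of no earlier finite-sample savings bound that is free of both $D$ and $A$, with or without domination.

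Two limitations should be stated. First, the design-free bounds (1·6) concern the mean savings loss. Our bounds on (1·3) for a fixed loss depend on the spread of $D$, and the one for $\delta^3$ has an extra factor of order $p$. Secondly, we make no claim of admissibility; indeed $\delta^2$ is inadmissible for $D=I$ and $p\geq2$ (Matsuda, Komaki & Strawderman, 2023).

The savings bounds are proved in §2, domination in §3 and the lower bounds in §4. In §5 we allow any convex set of prior means and any convex set of prior covariances. In §6 the matrix $D$ is estimated, and §7 treats an unbalanced two-way table.

## 2. Relative savings loss

Write a rule as $\delta=x+Dg(x)$, and put
$$s=D^{-1}(\theta-x),\qquad v=g+\Sigma^{-1}x .$$
Then $\delta-\theta=D(g-s)$ and $\delta-\delta^*=Dv$. Under (1·2) we have $E_A(s\mid x)=-\Sigma^{-1}x$, so that
$$RSL_Q(A,\delta)=\frac{E_A\|v\|^2_{DQD}}{\operatorname{tr}(QV)},\qquad MSL(A,\delta)=\frac1nE_A\|v\|_\Sigma^2. \tag{2·1}$$
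The first lemma is a form of the integration by parts of Stein (1981).

**Lemma 1.** *Let $h=\nu*\phi_C$, where $C>0$ and $\nu$ is a nonzero measure whose mass on balls about the origin grows at most polynomially. Then $g=\nabla\log h$ grows at most linearly. If $F$ is an affine function of $(g,x)$, then under* (1·1)
$$E_\theta\{(g-s)'F\}=E_\theta\{h^{-1}\operatorname{div}(hF)\}. \tag{2·2}$$

*Proof.* For fixed $x$ let $\xi$ have distribution proportional to $\phi_C(x-\xi)\nu(d\xi)$. Then $Cg=E\xi-x$ and $C(\nabla g)C=\operatorname{cov}(\xi)-C$. There are positive constants with $h(x)\geq c\exp(-c'|x|^2)$. For a large enough constant $R$, the integral of $|\xi|^2\phi_C(x-\xi)\nu(d\xi)$ over $|\xi|>R(1+|x|)$ is $O\{\exp(-c'|x|^2)\}$. Hence $E|\xi|^2=O(1+|x|^2)$, so $g$ grows at most linearly and $\nabla g$ at most quadratically. Integration by parts is therefore valid and gives $-E_\theta(s'F)=E_\theta(\operatorname{div}F)$. Finally, $g'F+\operatorname{div}F=h^{-1}\operatorname{div}(hF)$. ∎

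Put $\lambda_2=p(p+1)$ and $\lambda_3=p(p+1)+2$. Our assumptions on $q$ say that $\lambda_j<n$. Let $\nabla_i^2$ be the $p\times p$ Hessian with respect to the $i$th block.

**Lemma 2.** *The functions $h_2$ and $h_3$ have the form required in Lemma* 1. *For $j=2,3$ and every $p\times p$ matrix $M$,*
$$\textstyle\sum_i\nabla_i^2h_j\leq0, \tag{2·3}$$
$$\operatorname{div}(xh_j+D\nabla h_j)=\lambda_jh_j, \tag{2·4}$$
$$\operatorname{div}\{\tilde M(xh_2+D\nabla h_2)\}=(p+1)\operatorname{tr}(M)\,h_2, \tag{2·5}$$
$$\operatorname{tr}(W\nabla^2h_3)=-2h_2. \tag{2·6}$$

*Proof.* If $\theta$ is standard normal, $\det(\sum\theta_i\theta_i')$ is a product of independent chi-squared variables, each with at least $q+2$ degrees of freedom. Thus $\int\pi\phi_I<\infty$, and $\pi$ is locally integrable. It is homogeneous of degree $-pq$, so its mass on balls grows polynomially.

The eigenvalues of $D+tW$ lie between constant multiples of $1+t$. For $x$ in a bounded set, $\phi_{D+tW}(x-\theta)$ and its first two derivatives are therefore bounded by a multiple of
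$$(1+t)^{-n/2}\exp\{-c|\theta|^2/(1+t)\}.$$
By homogeneity, $m_t=\pi*\phi_{D+tW}$ and its first two derivatives are $O\{(1+t)^{-pq/2}\}$. Since $pq>2$, $h_3$ is finite and may be differentiated twice under the integral. The heat equation $\operatorname{tr}(W\nabla^2m_t)=2\,\partial m_t/\partial t$ gives (2·6). Also $h_3=\pi_3*\phi_D$, where $\pi_3=\int_0^\infty\pi*\phi_{tW}\,dt$. This function is homogeneous of degree $2-pq$, and is locally integrable because $h_3(0)<\infty$.

Inequality (2·3) rests on the matrix superharmonicity of $\pi$, due to Matsuda & Strawderman (2022), which we verify directly. Let $\sigma=\sum\theta_i\theta_i'$, $G=(\sigma+\epsilon I)^{-1}$ and $\pi_\epsilon=(\det G)^{q/2}$. Differentiation gives
$$\pi_\epsilon^{-1}\sum_i\nabla_i^2\pi_\epsilon=-q\{k-\operatorname{tr}(G\sigma)\}G+q(q+1)G\sigma G\leq-q(k-p-q-1)G=0,$$
because $\operatorname{tr}(G\sigma)\leq p$ and $G\sigma G\leq G$. Convolve with $\phi_{D+tW}$ and let $\epsilon\downarrow0$, using $\pi_\epsilon\uparrow\pi$ and dominated convergence. This gives $\sum_i\nabla_i^2m_t\leq0$ for every $t\geq0$, and hence (2·3).

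For a $p\times p$ matrix $T$ near $I$, a change of variables gives
$$\int\phi_D(x-\tilde T\theta)\pi(\theta)\,d\theta=(\det T)^{-(p+1)}h_2(x).$$
Put $T=I+uM$ and differentiate at $u=0$. Since
$$\int\theta\,\phi_D(x-\theta)\pi(\theta)\,d\theta=xh_2+D\nabla h_2,$$
we obtain (2·5), and $M=I$ gives (2·4) for $j=2$. For $\pi_3$ and $T=(1+u)I$ the factor on the right is $(1+u)^{-\lambda_3}$, and the same argument gives (2·4) for $j=3$. ∎

The main result is an inequality at fixed $\theta$, from which the savings bounds follow by averaging.

**Theorem 1.** *For $j=2,3$, every $D>0$, every $A\geq0$ and every $\theta$,*
$$E_\theta\{(\delta^j-\theta)'V^{-1}(\delta^j-\delta^*)\}\leq\lambda_j. \tag{2·7}$$
*Consequently the bounds* (1·6) *hold under the normal prior* (1·2). *Moreover, for every $\theta$,*
$$E_\theta\|\delta^j-\theta\|^2_{V^{-1}}\leq E_\theta\|\delta^*-\theta\|^2_{V^{-1}}+2\lambda_j. \tag{2·8}$$

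*Proof.* Since $V^{-1}=D^{-1}\Sigma D^{-1}$, the left side of (2·7) is $E_\theta\{(g-s)'F\}$ with $F=\Sigma g+x$. By (2·3) and (2·4),
$$\operatorname{div}(h_jF)=\operatorname{div}(xh_j+D\nabla h_j)+\operatorname{tr}\Big(A\sum_i\nabla_i^2h_j\Big)\leq\lambda_jh_j .$$
Lemma 1 gives (2·7). Now average over (1·2). We may replace $\theta$ by its conditional expectation $\delta^*$, which yields $E_A\|v\|_\Sigma^2\leq\lambda_j$. By (2·1) this is (1·6). Inequality (2·8) follows from (2·7) and the identity
$$\|\delta-\theta\|^2_{V^{-1}}-\|\delta^*-\theta\|^2_{V^{-1}}=2(\delta-\theta)'V^{-1}(\delta-\delta^*)-\|\delta-\delta^*\|^2_{V^{-1}}. \qquad∎$$

Suppose that $\theta$ has any distribution with mean zero and covariance $\tilde A$. Then $\delta^*$ is the best linear rule, and its savings are the same as in the normal case. Averaging (2·8) shows that the mean savings loss relative to $\delta^*$ is at most twice the bound in (1·6). Neither normality nor independence of the $\theta_i$ is needed for this.

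We return to the normal prior and consider a fixed loss. Let $b$ be the largest eigenvalue of $QV$, and define the effective dimension $n_Q=\operatorname{tr}(QV)/b$. Since $Q\leq bV^{-1}$, every rule satisfies
$$RSL_Q(A,\delta)\leq\frac{n}{n_Q}\,MSL(A,\delta). \tag{2·9}$$
For $Q=D^{-1}$ we have $b\leq1$. The excess Bayes risk $R_Q(A,\delta^j)-R_Q(A,\delta^*)$ is then at most $\lambda_j/n$ for every design. The next theorem bounds the ratio (1·3) uniformly in $A$.

**Theorem 2.** *Suppose that $\tilde D_0\leq D\leq\kappa\tilde D_0$ for a $p\times p$ matrix $D_0>0$. Under* (1·2), *for every $A\geq0$,*
$$RSL_Q(A,\delta^2)\leq\kappa\,\frac{p+1}{k}\qquad\text{if }Q=D^{-1}\tilde D_0D^{-1},$$
$$RSL_Q(A,\delta^2)\leq\kappa^2\,\frac{p+1}{k},\qquad RSL_Q(A,\delta^3)\leq\kappa\,\frac{p^2+p+2}{k}\qquad\text{if }Q=D^{-1}.$$

*Proof.* A linear transformation common to all blocks changes $\pi$ only by a constant factor, so we may take $D_0=I$. Let $M=(A+\kappa I)^{-1}$ and apply Lemma 1 to $h_2$ with $F=\tilde M(\Sigma g+x)$. The matrix $MA$ is symmetric and nonnegative definite. Hence (2·3) and (2·5) give $\operatorname{div}(h_2F)\leq(p+1)\operatorname{tr}(M)h_2$. Averaging over the prior,
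$$E_A(v'\tilde M\Sigma v)\leq(p+1)\operatorname{tr}(M).$$
Now $\tilde M\Sigma=I-\tilde M(\kappa I-D)$, and the subtracted matrix has operator norm at most $(\kappa-1)/\kappa$. Therefore $E_A|v|^2\leq\kappa(p+1)\operatorname{tr}(M)$. For $Q=D^{-2}$ the denominator in (2·1) is $\operatorname{tr}(\Sigma^{-1})\geq k\operatorname{tr}(M)$, which proves the first bound. For $Q=D^{-1}$ the numerator grows by a factor of at most $\kappa$ and the denominator does not decrease. This proves the second.

For the third, let $a$ be the smallest eigenvalue of $A$. The eigenvalues of $QV=\Sigma^{-1}D$ are the stationary values of $y'Dy/(y'Dy+y'\tilde Ay)$. This ratio never exceeds $\kappa/(1+a)$, and it is at least $1/(1+a)$ on a $k$-dimensional eigenspace of $\tilde A$. Thus $n_Q\geq k/\kappa$, and (2·9) and Theorem 1 finish the proof. ∎

## 3. The risk function

The dominance argument is that of Stein (1981). Mixing over multiples of $DQD$ to handle a general loss goes back to Berger (1976) and Strawderman (2003), and superposing such mixtures to George (1986). What Theorem 1 adds is that this protection costs only $2/n$ in the savings bound.

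**Theorem 3.** *Let $Q>0$ be the matrix used to define $\delta^3$. Then for every $\theta$*
$$R_Q(\theta,\delta^3)\leq R_Q(\theta,\delta^0)-n^{-1}E_\theta\|\delta^3-x\|_Q^2<R_Q(\theta,\delta^0).$$
*The same holds for $\delta^2$ under every loss of the form $Q=D^{-1}\tilde CD^{-1}$ with $C>0$.*

*Proof.* With $W=DQD$,
$$\|\delta-\theta\|_Q^2-\|x-\theta\|_Q^2=2(g-s)'Wg-\|g\|_W^2. \tag{3·1}$$
Lemma 1 with $F=Wg$ gives $E_\theta\{(g-s)'Wg\}=E_\theta\{h^{-1}\operatorname{tr}(W\nabla^2h)\}$. This is nonpositive for $h_3$ by (2·6), and for $h_2$ with $W=\tilde C$ by (2·3). The first inequality follows. If $g$ vanished almost everywhere the mean savings loss would be one, contrary to $\lambda_j<n$. This gives the strict inequality. ∎

When $\kappa=1$, Theorems 2 and 3 give for $\delta^2$ the two conclusions of Efron and Morris: savings loss at most $(p+1)/k$, and domination under the loss $D^{-1}$.

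## 4. Lower bounds on the savings loss

By convexity of the loss, randomized rules need not be considered.

**Theorem 4.** *Fix any $D>0$, and consider the priors* (1·2).

(i) *Every rule satisfies*
$$\sup_AMSL(A,\delta)\geq\frac{p+1}{k+p-1}.$$

(ii) *For every $\eta>0$ there is a $Q>0$ such that each rule with $R_Q(\theta,\delta)\leq R_Q(\theta,\delta^0)$ for all $\theta$ satisfies*
$$\sup_AMSL(A,\delta)\geq\frac1n\left\{2+\frac{(k-2)\,p(p+1)}{k+p-1}-\eta\right\}.$$

*Proof.* We use a standard compactness fact. A sequence of functions bounded in $L^2$ on every ball has a subsequence converging weakly on every ball. Integrals of nonnegative quadratic expressions are lower semicontinuous along it, also when their weights and coefficients converge uniformly on balls.

(i) Suppose that $E_A\|v\|_\Sigma^2\leq c$ for all $A$, and put $g_\tau(y)=\tau g(\tau y)$. Use the prior covariance $\tau^2A$ with $A>0$, and set $y=x/\tau$. Then
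$$E\|g_\tau(y)+\Sigma_\tau^{-1}y\|^2_{\Sigma_\tau}\leq c,\qquad y\sim\mathcal N_n(0,\Sigma_\tau),\qquad\Sigma_\tau=\tilde A+\tau^{-2}D .$$
Taking $A=I$ shows that the $g_\tau$ are bounded in $L^2$ on balls as $\tau\to\infty$. A weak limit $\bar g$ satisfies, for every $A>0$,
$$\sum_{i=1}^kE\|\bar g_i(y)+A^{-1}y_i\|_A^2\leq c, \tag{4·1}$$
where the $y_i$ are now independent $\mathcal N_p(0,A)$.

Give $K=A^{-1}$ the Wishart distribution with $d>p-1$ degrees of freedom and scale $I$. With $U=I+\sum y_iy_i'$, the posterior moments are
$$E(K\mid y)=(k+d)U^{-1},\qquad E(A\mid y)=U/(k+d-p-1).$$
Minimizing over $\bar g_i$, we find
$$E(\|\bar g_i+Ky_i\|_A^2\mid y)\geq y_i'\big[E(K\mid y)-\{E(A\mid y)\}^{-1}\big]y_i=\frac{p+1}{k+d}\,E(y_i'Ky_i\mid y).$$
The average of each term in (4·1) over the Wishart prior is therefore at least $p(p+1)/(k+d)$. Letting $d\downarrow p-1$ proves (i).

(ii) Let $P$ be the $2\times n$ matrix that selects the first co-ordinates of blocks 1 and 2. Put $W_j=P'P+I/j$ and $Q_j=D^{-1}W_jD^{-1}$. Let $c$ be the quantity in braces, and suppose that the assertion fails for every $Q_j$. There are then functions $g^{(j)}$ with $E_A\|v\|_\Sigma^2\leq c$ for all $A$, and with $E_\theta\|g^{(j)}-s\|^2_{W_j}\leq E_\theta\|s\|^2_{W_j}$ for all $\theta$. A weak limit $g$ retains the first property and satisfies
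$$E_\theta|P(g-s)|^2\leq E_\theta|Ps|^2\qquad\text{for all }\theta .$$

Restrict $\theta$ to the range of $P'$. The statistic $z=PD^{-1}x$ is then sufficient, and is bivariate normal with an arbitrary mean. The last inequality says that $z+Pg$ estimates this mean at least as well as $z$. If $Pg$ were not zero almost everywhere, $z+\frac12Pg$ would be strictly better, and so would its conditional expectation given $z$. But a bivariate normal observation is admissible for its mean under squared error loss (James & Stein, 1961). Hence $Pg=0$ almost everywhere.

Now repeat the proof of (i). The limit has $P\bar g=0$. If $e$ is the first co-ordinate vector, then for $i=1,2$ the Cauchy–Schwarz inequality gives
$$E\|\bar g_i+Ky_i\|_A^2\geq E(e'Ky_i)^2/(e'Ke)=1.$$
The other $k-2$ terms are bounded as before. Thus $c\geq2+(k-2)p(p+1)/(k+p-1)$, a contradiction. ∎

For $p=1$ the minimax value of the mean savings loss is thus exactly $2/k$ for every $D$, and $\delta^2$ attains it. For fixed $p$, the lower bounds in (i) and (ii), multiplied by $n$, tend to $\lambda_2$ and $\lambda_3-\eta$ as $k\to\infty$.

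## 5. Unknown prior mean and structured priors

The constant $\lambda_2$ is twice the number of free entries of $A$. The same count is valid for every convex family. In this section and the next, $n$ is arbitrary and no block structure is assumed. The dimension of a convex set is that of its affine hull.

For means alone, Hartigan (2004) showed that the uniform prior on a convex set gives risk no larger than that of $\delta^0$ throughout the set. The next theorem lets the covariance vary as well.

**Theorem 5.** *Let $\mathcal M\subset\mathbb R^n$ be a convex set of dimension $r$, and let $\mathcal S$ be a convex set of positive definite $n\times n$ matrices of dimension $m$. There is a function $g$, depending only on these sets and square integrable under every nonsingular normal law, with the following property. For all $\theta$, $D>0$, $\mu_0\in\mathcal M$ and $\Sigma_0\in\mathcal S$,*
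$$E_\theta\{(g-s)'(\Sigma_0g+x-\mu_0)\}\leq r+2m. \tag{5·1}$$

*Proof.* Let $d\mu$ and $d\Sigma$ be Lebesgue measure on the two affine hulls, or a point mass in dimension zero. Let $|\Sigma|$ be the Frobenius norm. For $\epsilon>0$ define
$$f_{\mu,\Sigma}(x)=\phi_{\Sigma+\epsilon I}(x-\mu),\qquad\rho(\mu,\Sigma)=e^{-\epsilon(|\mu|+|\Sigma|)},\qquad h=\int_{\mathcal S}\int_{\mathcal M}f_{\mu,\Sigma}\,\rho\,d\mu\,d\Sigma .$$
Then $h$ is the convolution of a finite measure with $\phi_{\epsilon I}$, so Lemma 1 applies to $g_\epsilon=\nabla\log h$.

For $u\geq0$ contract the parameters towards $(\mu_0,\Sigma_0)$ by putting
$$\mu(u)=\mu_0+e^{-u}(\mu-\mu_0),\qquad\Sigma(u)=\Sigma_0+e^{-2u}(\Sigma-\Sigma_0).$$
By convexity this maps $\mathcal M\times\mathcal S$ into itself. Its Jacobian is $e^{-(r+2m)u}$. Also $|\mu(u)|\leq|\mu|+u|\mu_0|$ and $|\Sigma(u)|\leq|\Sigma|+2u|\Sigma_0|$. A change of variables therefore gives
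$$\iint f_{\mu(u),\Sigma(u)}\,\rho(\mu,\Sigma)\,d\mu\,d\Sigma\leq e^{\lambda_\epsilon u}h,\qquad\lambda_\epsilon=r+2m+\epsilon(|\mu_0|+2|\Sigma_0|), \tag{5·2}$$
with equality at $u=0$.

Write $f=f_{\mu,\Sigma}$. The heat equation and the identity $(x-\mu)f=-(\Sigma+\epsilon I)\nabla f$ show that the derivative of $f_{\mu(u),\Sigma(u)}$ at $u=0$ is
$$(\mu-\mu_0)'\nabla f+\operatorname{tr}\{(\Sigma_0-\Sigma)\nabla^2f\}=\operatorname{div}\{(\Sigma_0+\epsilon I)\nabla f+(x-\mu_0)f\}.$$
For fixed $\epsilon$ the derivative in $u$ is $O(1+|\mu|+|\Sigma|)$, uniformly in $u$. We may thus differentiate (5·2) under the integral at $u=0$, obtaining
$$\operatorname{div}\{(\Sigma_0+\epsilon I)\nabla h+(x-\mu_0)h\}\leq\lambda_\epsilon h .$$
Lemma 1 and the inequality $(g_\epsilon-s)'g_\epsilon\geq-\frac14|s|^2$ now give
$$E_\theta\{(g_\epsilon-s)'(\Sigma_0g_\epsilon+x-\mu_0)\}\leq\lambda_\epsilon+\tfrac14\epsilon E_\theta|s|^2 .$$

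The left side is a continuous, convex and coercive function of $g_\epsilon$ in $L^2$ of the law (1·1). So, as $\epsilon\downarrow0$, the $g_\epsilon$ are bounded in each such space. Choose a sequence converging weakly on every ball to a function $g$. By boundedness it converges weakly in each of these spaces, and lower semicontinuity gives (5·1). ∎

In general $g$ is defined by this limit. If $\mathcal M=\{0\}$, the eigenvalues of the matrices in $\mathcal S$ are bounded away from zero, and $\int_{\mathcal S}(\det\Sigma)^{-1/2}d\Sigma<\infty$, then dominated convergence gives the explicit form $g=\nabla\log\int_{\mathcal S}\phi_\Sigma(x)\,d\Sigma$.

Now let the prior be $\mathcal N_n(\mu,\Lambda)$. Here $\mu$ lies in a convex set $\mathcal M$ of dimension $r$, and $\Lambda$ in a convex set $\mathcal C$ of nonnegative definite matrices of dimension $m$. Definitions (1·3) and (1·4) carry over with $\Sigma=\Lambda+D$ and $\delta^*=x-D\Sigma^{-1}(x-\mu)$. So do (2·1) and (2·9), with $v=g+\Sigma^{-1}(x-\mu)$.

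**Corollary 5.1.** *For every known $D>0$ there is a rule with $MSL\leq(r+2m)/n$ under all these priors. If $r+2m+2<n$, then for every $Q>0$ there is a rule with $MSL\leq(r+2m+2)/n$ under all of them, and with $R_Q(\theta,\delta)<R_Q(\theta,\delta^0)$ for every $\theta$.*

*Proof.* Take $\delta=x+Dg$ with $\mathcal S=D+\mathcal C$. Put $(\mu_0,\Sigma_0)=(\mu,\Lambda+D)$ in (5·1) and average over the prior. This gives $E\|v\|_\Sigma^2\leq r+2m$.

For the second rule take $\mathcal S=\{D+\Lambda+tW:\Lambda\in\mathcal C,\ t\geq0\}$ with $W=DQD$. Its dimension is at most $m+1$, and the savings bound follows in the same way. Replace $\Sigma_0$ by $\Sigma_0+tW$ in (5·1), divide by $t$ and let $t\to\infty$. We get $E_\theta\{(g-s)'Wg\}\leq0$. Domination follows from (3·1), since $MSL<1$ excludes $g=0$. ∎

In the setting of §1, an unknown common mean vector gives the bound $(p+2)/k$, and a regression of the prior means on $l$ covariates gives $(p+l+1)/k$. These are the values found by Efron & Morris (1972, §7) for identical designs. With mean zero, a diagonal or Toeplitz $A$ gives $2/k$, and a scalar $A$ gives $2/(pk)$. In each case domination adds $2/(pk)$, provided that the total is below one.

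If entries are missing, the corollary applies to estimation of the means of the observed entries. Deleting co-ordinates preserves convexity and does not raise dimension.

## 6. Unknown covariance matrix

Suppose that $D$ is known only to lie in a convex cone $\mathcal D$ of positive definite matrices, of dimension $m'$. Let $\hat D$ be a symmetric estimate, independent of $x$ and $\theta$. Following Efron & Morris (1972, §4), assume that for some $a>0$
$$E(\hat D)=aD,\qquad E(\hat DD^{-1}\hat D)=aD. \tag{6·1}$$
Let $g$ be given by Theorem 5 for $\mathcal M$ and $\mathcal S=\mathcal C+\mathcal D$. It does not depend on the unknown $D$. Put $\lambda=r+2m+2m'$.

**Theorem 6.** *Assume* (6·1) *and $\lambda<n$. For $Q=D^{-1}$, the rule $\hat\delta=x+\hat Dg(x)$ has smaller risk than $\delta^0$ for every $\theta$ and every $D\in\mathcal D$. Under each prior of Corollary* 5.1,
$$RSL_Q(\hat\delta)\leq1-a+a\lambda/n_Q .$$
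*If $\hat D$ is always a scalar multiple of $D$, then also $MSL(\hat\delta)\leq1-a+a\lambda/n$.*

*Proof.* Let $\delta=x+Dg$. The set $\mathcal S$ contains $\Lambda+D$ and is closed under addition of positive multiples of $D$. The proof of Corollary 5.1, with $W=D$, shows that $\delta$ dominates $\delta^0$ and has $MSL\leq\lambda/n$. Expanding the loss and using (6·1),
$$R_Q(\theta,\hat\delta)-R_Q(\theta,\delta^0)=a\{R_Q(\theta,\delta)-R_Q(\theta,\delta^0)\}. \tag{6·2}$$
This proves domination. It also gives $RSL_Q(\hat\delta)=1-a+a\,RSL_Q(\delta)$, and (2·9) yields the first bound. If $\hat D=\hat cD$, then $E\hat c=E\hat c^2=a$. In that case (6·2) holds for every loss matrix, including $V^{-1}$. ∎

Suppose, for example, that $D=\sigma^2G$ with $G$ known, and that $w\sim\sigma^2\chi_d^2$ is observed independently. Then $\hat D=wG/(d+2)$ satisfies (6·1) with $a=d/(d+2)$, and $m'=1$. The one extra dimension serves both for the unknown scale and for domination.

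## 7. Application to an unbalanced two-way table

Consider a two-way layout with $n$ nonempty cells and $n_{ij}$ independent normal observations of variance $\sigma^2$ in cell $(i,j)$. Suppose there are $d\geq1$ degrees of freedom within cells. The vector $x$ of cell averages has covariance $D=\sigma^2\operatorname{diag}(1/n_{ij})$. Model the cell means as an unknown constant plus independent normal row, column and interaction effects, with three unknown variances. Then $r=1$, $m\leq3$ and $m'=1$, so $\lambda\leq9$.

For $n\geq10$, Theorem 6 supplies a rule with two guarantees. Whatever the true cell means, it has smaller risk than the cell averages under the loss $\sum n_{ij}(\delta_{ij}-\theta_{ij})^2/\sigma^2$. If the random effects model holds, then
$$MSL\leq\frac{2}{d+2}+\frac{d}{d+2}\cdot\frac9n$$
for all values of the variance components, all cell sizes and all patterns of empty cells.
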